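# GENERALIZED BAYES MINIMAX ESTIMATORS OF A MULTIPLE REGRESSION COEFFICIENT VECTOR AND STEIN'S ADMISSIBILITY QUESTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A response and $p\ge3$ predictors are jointly normal with all parameters unknown. The sample size is $n+1$, with $n\ge p+2$, and the loss is Stein's prediction loss. Let $\hat\beta_0$ be the maximum likelihood estimator of the coefficient vector and $R$ the sample multiple correlation. For $\omega>0$, the estimator $\hat\beta_0/[1+\omega(1-R^2)]$ is shown to be generalized Bayes for a prior free of the data, and the values of $\omega$ for which it is minimax are found exactly. In the upper half of that range, no rule of the form $\phi(R^2)\hat\beta_0$ dominates it. Among all estimators, however, every nonzero rule of this form is inadmissible, which answers a question of Stein (1960) in the negative. For sufficiently large $n$, explicit priors yield admissible minimax estimators of the intercept and coefficient vector together and, if $p\ge4$, of the coefficient vector alone.

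*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62J07.

*Key words and phrases:* Random predictors, generalized Bayes, minimax, admissible, equivariant, triangular group.

## 1. Introduction.

Stein (1960) proved that, with $p\ge3$ normal predictors, the maximum likelihood estimator (m.l.e.) $\hat\beta_0$ is minimax but inadmissible under prediction loss. His improvements, and the explicit ones of Baranchik (1973), have the form

$$(1.1)\qquad \hat\beta_\phi=\phi(R^2)\hat\beta_0=[1-t(F)/F]\hat\beta_0,\qquad F=R^2/(1-R^2).$$

Lin and Bodo (1973) gave as a condition for minimaxity that $t$ be nondecreasing with $0\le t\le2(p-2)/(n-p+2)$. Their main theorem exhibits generalized Bayes rules in this class, for a prior that depends on the observed predictors. They left open the admissibility of those rules, and with it Stein's question whether any estimator (1.1) is both admissible and minimax.

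Baranchik's result was also extended by Takada (1979), and by Zidek (1978), who derived unbiased risk estimators. Dicker (2011) showed that Baranchik's rule is asymptotically suboptimal when $p$ is proportional to $n$, and that an adaptive rule is minimax for large $p$ and $n$ in that regime. For fixed predictors and in-sample loss, Maruyama and Strawderman (2005, 2020, 2021) obtained Bayes minimax rules in closed form and proved admissibility results, first among equivariant rules and then among all rules. Admissible minimax estimators of the form (1.1) thus exist in the fixed-predictor problem.

For random predictors, assume $p\ge3$ and $n\ge p+2$, and put

$$(1.2)\qquad \omega_0=\frac{(p-2)(n-2)}{(n-p-1)(n-p+2)},\qquad \hat\beta_\omega=\frac{\hat\beta_0}{1+\omega(1-R^2)}.$$

Sections 2 and 3 formulate the problem and derive two differential identities for equivariant risks. Theorem 4.2 raises the permitted limit of $t$ at infinity to $2\omega_0$, which is $(n-2)/(n-p-1)$ times the bound above. Theorem 5.1 shows that this limit is sharp. It also shows that $\hat\beta_\omega$ is generalized Bayes, minimax, and admissible within (1.1) for $\omega_0\le\omega\le2\omega_0$. Theorem 6.1, the principal result, settles Stein's question: no nonzero estimator (1.1) is admissible. Section 7 treats the intercept and constructs admissible minimax estimators for large $n$, with $p\ge4$ required when $\beta$ is estimated alone. Section 8 records what remains open.

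## 2. Formulation of the Problem.

Let $X_1,\dots,X_{n+1}$ be a sample from $N_{p+1}(\mu,\Sigma)$, with mean $\bar X$ and centered product matrix $A\sim W(\Sigma,n)$. The first coordinate, marked $(1)$, is the response, and the others, marked $(2)$, are the predictors. Write

$$\Sigma=\begin{pmatrix}\sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},\qquad A=\begin{pmatrix}a_{11}&v'\\ v&S\end{pmatrix}.$$

The regression parameters are $\beta=\Sigma_{22}^{-1}\Sigma_{21}$, $\alpha=\mu^{(1)}-\beta'\mu^{(2)}$ and $\sigma_{11.2}=\sigma_{11}-\Sigma_{12}\beta$. We have $\hat\beta_0=S^{-1}v$ and $R^2=v'S^{-1}v/a_{11}$. The losses for $(\alpha,\beta)$ and for $\beta$ are, respectively,

$$(2.1)\qquad \{[\hat\alpha-\alpha+(\hat\beta-\beta)'\mu^{(2)}]^2+(\hat\beta-\beta)'\Sigma_{22}(\hat\beta-\beta)\}/\sigma_{11.2},$$

$$(2.2)\qquad L=(\hat\beta-\beta)'\Sigma_{22}(\hat\beta-\beta)/\sigma_{11.2}.$$

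Throughout, $p\ge2$ and

$$k=n-p-1\ge1,\qquad \lambda=k/(n-2).$$

Risk is denoted by $\mathcal R$, and the loss is (2.2) until Section 7. We use Stein's (1960) result that the m.l.e. is minimax with constant risk for both losses. For (2.2) that risk is $p/k$.

## 3. Two Groups Leaving the Problem Invariant.

Let $\mathcal G_1$ be the group of nonsingular matrices $g=\operatorname{diag}(a,C)$, with $C$ of order $p$. Let $\mathcal G_2$ be the subgroup in which $C$ is block lower triangular, with diagonal blocks $C_1$ of order $p-1$ and $c_2$ of order one. The use of a triangular subgroup to improve on fully equivariant rules goes back to James and Stein (1961). Left Haar measures on the two groups are

$$dg=|a|^{-1}|\det C|^{-p}\,da\,dC,\qquad dg=|a|^{-1}|\det C_1|^{1-p}|c_2|^{-p}\,da\,dC.$$

Right translation preserves the first. It multiplies the second by $|\det C_1||c_2|^{1-p}$, evaluated at the translating element.

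Fix either group, and put

$$A_r=\begin{pmatrix}1&r'\\ r&I\end{pmatrix}.$$

Suppose that $f(Or)=Of(r)$ for $|r|<1$ and all orthogonal $O$ with $\operatorname{diag}(1,O)$ in the group. Then $f$ defines an equivariant estimator through $\hat\beta(gA_rg')=aC'^{-1}f(r)$. For (1.1), $f(r)=\phi(|r|^2)r$. Each parameter orbit contains a point with $\Sigma^{-1}=A_{-\rho}$ and $|\rho|<1$, where $|\rho|$ is the population multiple correlation.

For $\rho$ in the *closed* unit ball and $A>0$, define

$$(3.1)\qquad N_\rho(A)=\int a^2|\det g|^n\,g^{-1}(\operatorname{adj}A_{-\rho})\,g'^{-1}\exp(-\tfrac12\operatorname{tr}g'A_{-\rho}gA)\,dg,$$

where

$$\operatorname{adj}A_{-\rho}=\begin{pmatrix}1&\rho'\\ \rho&(1-|\rho|^2)I+\rho\rho'\end{pmatrix}.$$

Since $n\ge p+2$, the factor multiplying the exponential, Haar density included, is bounded by a polynomial in $\|g\|$. The trace is at least $\lambda_{\min}(A)\|g\|^2$. Hence $N_\rho(A)$ is jointly continuous, and every mixture

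$$(3.2)\qquad N=\int N_\rho\,\Pi(d\rho)=\begin{pmatrix}\nu&z'\\ z&M\end{pmatrix}$$

over a probability measure on $|\rho|\le1$ is real analytic in $A>0$.

At $A=A_r$ the trace is also at least $(1-|\rho|)\|g\|^2$. So for $|\rho|<1$, the matrix $N_\rho(A_r)$ is continuous and positive definite on $|r|\le1$. A function of $A$ will be regarded as a function of $r$ by evaluation at $A_r$.

**LEMMA 3.1.** *The equivariant estimator defined by $f$ satisfies*

$$1+\mathcal R=\mathrm{const}\cdot(1-|\rho|^2)^{n/2-1}\int_{|r|<1}(\nu_\rho-2f'z_\rho+f'M_\rho f)(1-|r|^2)^{(k-1)/2}dr.$$

*Its risk is finite everywhere if $\int|f|^2(1-|r|^2)^{(k-1)/2}dr<\infty$, and infinite everywhere otherwise.*

**PROOF.** The map $g\mapsto(a^2,CC')$ carries $dg$ to a multiple of the invariant measure $a_{11}^{-1}|S|^{-(p+1)/2}da_{11}\,dS$. The map $r\mapsto v=aCr$ has Jacobian $a_{11}^{p/2}|S|^{1/2}$. Thus $A=gA_rg'$ carries $(1-|r|^2)^{-(p+2)/2}dg\,dr$ to a multiple of $|A|^{-(p+2)/2}dA$. Relative to the latter measure, the Wishart density is a constant times $|\Sigma^{-1}A|^{n/2}\exp(-\frac12\operatorname{tr}\Sigma^{-1}A)$.

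Now take $\Sigma^{-1}=A_{-\rho}$, so that $\sigma_{11.2}=1$, and use

$$1+L=(1,-\hat\beta')\Sigma(1,-\hat\beta')'/\sigma_{11.2},\qquad (1,-\hat\beta')'=a\,g'^{-1}(1,-f')'.$$

This gives the formula. The last assertion follows from the continuity and positive definiteness noted above. ∎

For a mixture (3.2), set

$$H=\nu-z'S^{-1}v,\qquad e=MS^{-1}v-z.$$

Write $\partial_i=\partial/\partial v_i$, which at $A_r$ is $\partial/\partial r_i$, and $L_{ij}=r_i\partial_j-r_j\partial_i$. For $\mathcal G_1$ let $d_i=n-p+i$. For $\mathcal G_2$ let $d_i=n-p+i+1$ when $i<p$, and $d_p=n-p+1$.

**LEMMA 3.2.** *For every mixture, $|r|<1$ and $1\le i\le p$,*

$$(3.3)\qquad (d_i-2)z_i+\sum_{j>i}L_{ij}z_j=\partial_iH,$$

$$(3.4)\qquad (d_i-2)e_i-\sum_{j<i}L_{ij}e_j=r_i(nH+r'\nabla H)-\partial_iH.$$

**PROOF.** Let $\partial_0=-2\,\partial/\partial a_{11}$. Let $\Omega_{ij}$ be minus the derivative with respect to $S$ in the direction $E_{ij}+E_{ji}$, where the $E_{ij}$ are the matrix units. The matrix of operators

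$$\begin{pmatrix}\partial_0&-\nabla'\\ -\nabla&\Omega\end{pmatrix}$$

multiplies the exponential in (3.1) by $g'A_{-\rho}g$. It therefore sends $N$ to $bI$ for some scalar function $b$. In blocks,

$$\partial_0\nu-\operatorname{div}z=b,\qquad \partial_0z_l=\sum_i\partial_iM_{il},\qquad \Omega z=\nabla\nu,\qquad (\Omega M)_{il}=b\,\delta_{il}+\partial_iz_l.$$

At $A_r$ we have $\Omega_{ij}(S^{-1}v)_l=\delta_{li}r_j+\delta_{lj}r_i$. Since $z+e=MS^{-1}v$, the product rule gives

$$\operatorname{div}(z+e)=r'\partial_0z+\operatorname{tr}M,\qquad \Omega(z+e)=(b+\operatorname{tr}M)r+\nabla(r'z)+e.$$

It follows that $b+\operatorname{tr}M=\partial_0H+\operatorname{div}e$, and hence

$$(3.5)\qquad \Omega z=\nabla H+\nabla(r'z),\qquad \Omega e=r(\partial_0H+\operatorname{div}e)+e-\nabla H.$$

Next let $h=\operatorname{diag}(a,C)$ be lower triangular. Right translation in (3.1) gives

$$N(hAh')=|a|^{-n-2}\prod_i|C_{ii}|^{-(d_i+p-i)}\;hN(A)h'.$$

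Differentiation in $a$ at $h=I$ yields $\partial_0H=nH+r'\nabla H$. Differentiation in $C_{ij}$, $i\ge j$, yields

$$\Omega_{ij}f_l=r_j\partial_if_l+(d_i+p-i)\delta_{ij}f_l-\delta_{il}f_j$$

for both $f=z$ and $f=e$. As $\Omega_{ij}=\Omega_{ji}$, we obtain

$$(\Omega f)_i=\sum_{j<i}r_j\partial_if_j+r_i\sum_{j\ge i}\partial_jf_j+(d_i-1)f_i.$$

Substitution in (3.5) proves both identities. ∎

## 4. A Wider Class of Minimax Estimators of β.

In Sections 4 and 5 we take $p\ge3$ and use $\mathcal G_1$. Write

$$q=R^2,\qquad x=1-q,\qquad \tau=|\rho|^2,\qquad \epsilon=1-\phi=t/F,\qquad w=q^{p/2}x^{(k-1)/2}.$$

The following formula plays the role of the series expansions of Baranchik (1973) and Zidek (1978).

**LEMMA 4.1.** *Let $H_\tau(q)={}_2F_1(\frac n2,\frac n2-1;\frac p2;\tau q)$ and $J_\tau=nH_\tau-2xH_\tau'$. Then $J_\tau+2\lambda H_\tau'>0$, and $\mathcal R(\hat\beta_\phi)-p/k$ is a positive constant times $(1-\tau)^{n/2-1}\Delta_\phi(\tau)$, where*

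$$(4.1)\qquad \Delta_\phi(\tau)=\int_0^1w\{\epsilon^2(J_\tau+2\lambda H_\tau')-2\epsilon J_\tau\}\,dq.$$

**PROOF.** Normalize $dg$ so that $\nu_\rho=1$ at $r=0$. Then $\nu_\rho=E\exp(a\rho'Cr)$, where $a^2\sim\chi_n^2$, and $Cr$ is independent of $a$ and spherically symmetric with $|Cr|^2\sim q\chi^2_n$. Expanding the exponential gives $\nu_\rho={}_2F_1(\frac n2,\frac n2;\frac p2;\tau q)$.

By orthogonal equivariance, $H$ is a function of $q$, and each of $z,e$ is $r$ times a function of $q$. Equations (3.3) with $i=p$ and (3.4) with $i=1$ become

$$(4.2)\qquad z=\frac{2H'}{n-2}\,r,\qquad e=\frac{nH-2xH'}{k}\,r.$$

Thus $\nu_\rho=H+2qH'/(n-2)$, and comparison of coefficients gives $H=H_\tau$. Moreover $J_\tau+2\lambda H_\tau'=k\,r'Mr/q>0$. The quadratic expressions of Lemma 3.1 for $f=\phi r$ and $f=r$ differ by $\epsilon^2r'Mr-2\epsilon r'e$. Polar coordinates now give (4.1). ∎

**THEOREM 4.2.** *Let $p\ge3$ and $n\ge p+2$. The estimator (1.1) is minimax if*

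i) *$t$ is nondecreasing and $0\le t(F)\le F$, and*

ii) *$t(F)\{k(k+3)+(p-1)(p-4)/F\}\le2(p-2)(n-2)$ for all $F>0$.*

**PROOF.** The integrand in (4.1) is $2\Phi H_\tau'-nw\epsilon(2-\epsilon)H_\tau$, where

$$\Phi(q,t)=w\{\lambda\epsilon^2+x\epsilon(2-\epsilon)\}=q^{p/2-2}x^{(k+3)/2}\,t\,(\lambda t+2q-tx).$$

The function $\Phi$ increases with $t$ on $0\le t\le F$. By i), therefore, the Stieltjes measure of $q\mapsto\Phi(q,t(F))$ is at least $\Phi_q\,dq$, where $\Phi_q$ is the partial derivative at fixed $t$. Conditions i) and ii) make $t$ bounded, so $\Phi\to0$ as $q\to1$. Also $\Phi\le2w\to0$ as $q\to0$. Integration by parts gives

$$\Delta_\phi(\tau)\le-\int_0^1H_\tau\{2\Phi_q+nw\epsilon(2-\epsilon)\}\,dq.$$

The expression in braces is $q^{p/2-2}x^{(k+1)/2}t$ times

$$(\lambda t+2q-tx)\Big[\frac{(p-4)x}{q}-(k+3)\Big]+2x(2+t)+n(2q-tx)=2(p-2)-(k+3)\lambda t-(p-4)(1-\lambda)\frac tF.$$

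Since $1-\lambda=(p-1)/(n-2)$, this is nonnegative by ii). ∎

If $t$ satisfies the conditions of Lin and Bodo, then $\min(t,F)$ satisfies i) and ii). The theorem thus covers the positive parts of all their estimators. It also covers $t=\min(F,\omega_0)$, and $t=\min(F,2\omega_0)$ when $p\le4$.

## 5. Bayes Minimax Estimators for β.

For $0<c<n/2$, let $\Pi_c$ be the law of the product of independent $\mathrm{Beta}(c,\frac n2-c)$ and $\mathrm{Beta}(\frac p2,\frac{k-1}2)$ variables. When $k=1$ the second variable is taken to be 1. Define a prior on $(\mu,\Sigma)$ as the image of

$$(5.1)\qquad (1-\tau)^{1-n/2}\,\Pi_c(d\tau)\,dg\,d\mu$$

under $\Sigma^{-1}=g'A_{-\rho}g$, where $\rho=(\sqrt\tau,0,\dots,0)'$. Put

$$\omega(c)=\frac{n-2c}{2c\lambda},\qquad c_0=\frac{k+3}2.$$

Then $\omega(c)$ decreases from $\infty$ to $0$, and $\omega(c_0)=\omega_0$.

**THEOREM 5.1.** *Let $p\ge3$, $n\ge p+2$ and $\omega>0$.*

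i) *$\hat\beta_\omega$ is generalized Bayes for the prior (5.1) with $\omega(c)=\omega$.*

ii) *$\hat\beta_\omega$ is minimax if and only if $\omega\le2\omega_0$. Moreover, every minimax estimator (1.1) has $\liminf_{F\to\infty}t(F)\le2\omega_0$.*

iii) *If $\omega_0\le\omega\le2\omega_0$, no estimator (1.1) dominates $\hat\beta_\omega$.*

The proof rests on two lemmas. Write

$$\epsilon_c=\frac{\omega(c)x}{1+\omega(c)x},\qquad Q_c=x^{-c-1}[2c\lambda+(n-2c)x].$$

**LEMMA 5.2.** *We have $\int H_\tau\,\Pi_c(d\tau)=x^{-c}$, and the generalized Bayes rule for (5.1) is $(1-\epsilon_c)\hat\beta_0$.*

**PROOF.** The $j$th moment of $\Pi_c$ is $(c)_j(\frac p2)_j/[(\frac n2)_j(\frac n2-1)_j]$. Termwise integration of $H_\tau$ gives $\sum_j(c)_jq^j/j!=x^{-c}$.

After $\mu$ is integrated out, the likelihood is proportional to $|\Sigma|^{-n/2}\exp(-\frac12\operatorname{tr}\Sigma^{-1}A)$. The unnormalized posterior integral of $1+L$ is therefore $\nu-2\hat\beta'z+\hat\beta'M\hat\beta$, for the mixture (3.2) given by $\Pi_c$. It is finite, and its minimizer $M^{-1}z$ is equivariant. By (4.2), at $A_r$ we have $kz=2c\lambda x^{-c-1}r$ and $kMr=Q_cr$. Hence $M^{-1}z=(1-\epsilon_c)r$. ∎

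**LEMMA 5.3.** *If $\hat\beta_\phi$ is minimax and $0<c<c_0$, then*

$$(5.2)\qquad \int\Delta_\phi\,d\Pi_c=\int_0^1wQ_c(\epsilon-\epsilon_c)^2dq-\int_0^1wQ_c\epsilon_c^2\,dq,$$

*and all three integrals are finite.*

**PROOF.** Let $I(c)=\int w\epsilon^2x^{-c-1}dq$. Finiteness of the risk gives $I(-1)<\infty$. Suppose that $I(c')<\infty$ for some $c'<c_0$, and let $0<c<(c'+c_0)/2$. Since $w\le x^{c_0-2}$, the Schwarz inequality gives $\int w|\epsilon|x^{-c}dq<\infty$. Also $\int|J_\tau|\,d\Pi_c\le(n+2c)x^{-c}$. Applying Tonelli's theorem to the first term of (4.1) and Fubini's to the second, we get

$$0\ge\int\Delta_\phi\,d\Pi_c=\int wQ_c\epsilon^2dq-2\int wQ_c\,\epsilon\,\epsilon_c\,dq.$$

The last integral is finite, so $I(c)<\infty$. Starting from $c'=-1$, which is possible because $c_0\ge2$, iteration reaches every $c\in(0,c_0)$. Finally $wQ_c\epsilon_c^2=O(x^{c_0-c-1})$, so the square may be completed. ∎

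**PROOF OF THEOREM 5.1.** Part i) is Lemma 5.2.

For $\hat\beta_\omega$, the function $t=\omega q/(1+\omega x)$ increases to $\omega$ and satisfies $t\le\omega(1-\epsilon)$. If $\omega\le2\omega_0$, the left side of condition ii) of Theorem 4.2 is at most

$$2(p-2)(n-2)(1-\epsilon)+(p-1)(p-4)\epsilon\le2(p-2)(n-2).$$

Thus $\hat\beta_\omega$ is minimax.

Conversely, suppose that a minimax rule (1.1) has $\liminf t>2\omega_0$. We have $\epsilon=tx/q$ and $\epsilon_c\le\omega(c)x$. For all $c$ near $c_0$, therefore, $\epsilon(\epsilon-2\epsilon_c)$ exceeds a fixed positive multiple of $x^2$ on a fixed neighborhood of $q=1$. Elsewhere it is at least $-1$. The right side of (5.2) then tends to $+\infty$ as $c\uparrow c_0$, contradicting minimaxity. This proves ii).

For iii), let $\hat\beta_\phi$ be at least as good as $\hat\beta_\omega$. Both rules are minimax, so for $0<c<c_0$,

$$\int wQ_c(\epsilon-\epsilon_c)^2dq\le\int wQ_c\Big(\frac{\omega x}{1+\omega x}-\epsilon_c\Big)^2dq.$$

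If $\omega>\omega_0$, the right side vanishes when $\omega(c)=\omega$. If $\omega=\omega_0$, it is $O((c_0-c)^2)\int_0^1x^{c_0-c-1}dx=O(c_0-c)$ as $c\uparrow c_0$, and Fatou's lemma applies on the left. In either case $\hat\beta_\phi=\hat\beta_\omega$ almost everywhere. ∎

## 6. Inadmissibility of the Estimators $\phi(R^2)\hat\beta_0$.

**THEOREM 6.1.** *Let $p\ge2$ and $n\ge p+2$. Let $\phi$ be a measurable real function on $(0,1)$ that is neither a.e. equal to 0 nor a.e. equal to 1. Then some $\mathcal G_2$-equivariant function of $A$ has strictly smaller risk than $\hat\beta_\phi$ at every parameter point. Consequently, for $p\ge3$, zero is the only admissible estimator (1.1), and no estimator (1.1) is both admissible and minimax.*

We now use $\mathcal G_2$. Three lemmas will show that the Bayes equation

$$(6.1)\qquad \phi(|r|^2)\,Mr=z\quad\text{for almost all }|r|<r_0,$$

where $0<r_0<1$, has only trivial solutions, whatever the mixture (3.2). A separation argument then supplies the better estimator.

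Put $q=|r|^2$ and $y=r_1^2+\dots+r_{p-1}^2$. The functions $H,z,Mr$ are analytic and respect the action of $O(p-1)\times O(1)$. Restricting them to the $(r_1,r_p)$-plane and using parity, we see that near the origin

$$H=H(y,q),\qquad z_i=r_iU(y,q)\ \ (i<p),\qquad z_p=r_pV(y,q),$$

where $H,U,V$ are convergent power series. The vector $Mr$ has the same form as $z$.

**LEMMA 6.2.** *If (6.1) holds, then either $\phi=0$ a.e. on $(0,r_0^2)$, or $\phi$ agrees a.e. near 0 with an analytic function that is positive at 0. In the second case put $\psi=1/\phi-1$, and let $H_j(q),U_j(q),V_j(q)$ be the coefficients of $y^j$ in $H,U,V$. Then $H_0(0)>0$. With*

$$s=2j+1,\qquad Y_j=2(j+1)H_{j+1},\qquad Z_j=2(j+1)V_{j+1},$$

*we have, for all $j\ge0$ and $q$ near 0,*

$$(6.2)\qquad 2H_j'=kV_j,$$

$$(6.3)\qquad Y_j+qZ_j=(n-2)U_j-(k-s)V_j,$$

$$(6.4)\qquad (n+s-1)H_j=Y_j+k(1-q)V_j+(k+1)\psi U_j,$$

$$(6.5)\qquad Y_j=\psi[kV_j-(n-2+s)U_j].$$

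**PROOF.** At $r=0$ we have $H=\nu>0$ and $\operatorname{tr}M>0$. Hence one of the analytic functions $(Mr)_i/r_i$ is positive at the origin. Dividing $z_i/r_i$ by it gives an analytic version of $\phi$, which by continuity depends on $q$ alone.

Differentiation of (3.1) shows that $\operatorname{div}z$ at $r=0$ is a positive multiple of $\int|\rho|^2\Pi(d\rho)$. By (6.1) it also equals $\phi(0)\operatorname{tr}M$. Thus $\phi(0)>0$ unless $\Pi$ is concentrated at 0. In that event $z\equiv0$ and $M>0$, so $\phi=0$ a.e. on $(0,r_0^2)$.

When $\phi(0)>0$, equation (6.1) says that $e=\psi z$ near the origin. The operators $L_{ij}$ annihilate functions of $q$. Taking $i=p$ and $i=p-1$ in (3.3), and $i=1$ and $i=p$ in (3.4), gives

$$kV=2H_q,$$

$$(n-2)U+V-2(q-y)V_y=2H_y+2H_q,$$

$$(k+1)\psi U=nH-2(1-y)H_y-2(1-q)H_q,$$

$$\psi[kV-(p-1)U-2yU_y]=nH+2yH_y-2(1-q)H_q.$$

Here the subscripts $y,q$ denote partial derivatives. These equations hold for small $0<y<q$, and so as identities of power series. Comparing coefficients of $y^j$ in the first three gives (6.2)–(6.4). The fourth minus the third gives (6.5). ∎

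**LEMMA 6.3.** *In the second case of Lemma 6.2, $\psi(0)=0$.*

**PROOF.** Suppose that $\psi_0=\psi(0)\ne0$, and note that $\psi_0>-1$. Put

$$\pi_s=k(n-2)-(k-s)(n-2+s)=s(s+p-1).$$

Solving (6.3) and (6.5) gives

$$\pi_sU_j=k(Y_j+qZ_j)+(k-s)Y_j/\psi,$$

$$\pi_sV_j=(n-2+s)(Y_j+qZ_j)+(n-2)Y_j/\psi.$$

Substitution in (6.4) yields

$$(6.6)\qquad (n+s-1)\pi_sH_j=[s(s+p-2)-kqs+K(q)]\,Y_j+kq[(1-q)(n-2+s)+(k+1)\psi]\,Z_j,$$

where $K(q)=k(n-2)(1-q)(1+1/\psi)+k(k+1)(1+\psi)$ does not depend on $j$. Define

$$B=(n-2)(1+1/\psi_0),\qquad D=n-2+(k+1)\psi_0,\qquad P(s)=s(s+p-2)+K(0).$$

Then $K(0)=kBD/(n-2)$. At $q=0$ we have

$$(n+s-1)\pi_sH_j=P(s)Y_j,\qquad \pi_sV_j=(s+B)Y_j.$$

Since $H_0(0)>0$, induction shows that $Y_j(0)\ne0$ for every $j$. The same two equations at index $j+1$ give, at $q=0$,

$$(6.7)\qquad P(s+2)Z_j=(s+2+B)(s+n+1)Y_j.$$

Now differentiate (6.6) at $q=0$. By (6.2), $H_j'=kV_j/2$ and $Y_j'=kZ_j/2$, so

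$$(6.8)\qquad [(s+n-1)(s+B)+2s-2K'(0)/k]\,Y_j=[P(s)+2(s+D)]\,Z_j.$$

The bracket on the right equals $P(s+2)-2(s+p-D)$. Multiply (6.8) by $P(s+2)$, use (6.7), and cancel $Y_j$. The resulting polynomial identity holds for all odd $s\ge1$, and hence for all $s$. It shows that

$$P(s+2)=(s+2)(s+p)+K(0)\quad\text{divides}\quad(s+p-D)(s+2+B)(s+n+1).$$

So the roots of this quadratic are two of the three numbers $D-p$, $-2-B$ and $-n-1$.

If $\psi_0>0$, then $K(0)>0$ and the last two numbers are less than $-p$. Neither is a root, which is a contradiction.

If $-1<\psi_0<0$, then $B<0<D<n-2$. The two roots sum to $-(p+2)$. A pair containing $D-p$ would require $D=B$ or $D=n-1$, and both are impossible. The remaining pair requires $B=-(k+2)$. But then the value of the quadratic at $-n-1$ is

$$(k+2)\Big(n-1-\frac{kD}{n-2}\Big)>0,$$

again a contradiction. ∎

**LEMMA 6.4.** *If (6.1) holds, then $\phi=0$ a.e. or $\phi=1$ a.e. on $(0,r_0^2)$.*

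**PROOF.** By the preceding lemmas we may assume that $\psi$ is analytic near 0 with $\psi(0)=0$. Suppose that this zero has finite order $l$. By (6.5), $H_1$ and $H_2$ are $O(q^l)$. Equation (6.4) with $j=1$ gives $V_1=O(q^l)$, and (6.2) then gives $H_1=O(q^{l+1})$.

Equations (6.5) and (6.3) with $j=0$ now imply that, at $q=0$,

$$kV_0=(n-1)U_0,\qquad (k-1)V_0=(n-2)U_0.$$

As $k(n-2)-(k-1)(n-1)=p\ne0$, we get $U_0(0)=V_0(0)=0$. By (6.4), $H_0(0)=0$, which is false.

Thus $\psi$ vanishes near 0. The analytic function $e=Mr-z$ therefore vanishes on the whole unit ball, and (6.1) becomes $(\phi-1)Mr=0$. Since $Mr$ is analytic and not identically zero, $\phi=1$ a.e. on $(0,r_0^2)$. ∎

**PROOF OF THEOREM 6.1.** If the risk of $\hat\beta_\phi$ is infinite somewhere, it is infinite everywhere and $\hat\beta_0$ is better. Assume that it is finite. Choose $r_0<1$ such that $\phi$ is neither a.e. 0 nor a.e. 1 on $(0,r_0^2)$.

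Let $\mathcal H$ be the $L^2$ space of $\mathbb R^p$-valued functions on $|r|<r_0$, with weight $(1-|r|^2)^{(k-1)/2}$. Then $f=\phi(|r|^2)r$ belongs to $\mathcal H$. The map $\rho\mapsto\xi_\rho=M_\rho f-z_\rho$ is continuous from the closed unit ball into $\mathcal H$. Its mixtures form a compact convex set, which by Lemma 6.4 does not contain 0. The element $\xi$ of least norm in this set satisfies

$$\langle\xi,\xi_\rho\rangle\ge\|\xi\|^2>0\qquad\text{for all }|\rho|\le1.$$

Being a mixture, $\xi$ is equivariant under $O(p-1)\times O(1)$. Extend it by zero to $|r|<1$, and let $\bar M$ bound the operator norm of $M_\rho(A_r)$ for $|\rho|\le1$, $|r|\le r_0$. Replacing $f$ by $f-\xi/\bar M$ changes the integral in Lemma 3.1 by

$$-2\langle\xi,\xi_\rho\rangle/\bar M+\langle\xi,M_\rho\xi\rangle/\bar M^2\le-\|\xi\|^2/\bar M<0$$

for every $|\rho|<1$. This proves the first assertion.

For $p\ge3$, the remaining nonzero rule $\hat\beta_0$ is inadmissible by Stein (1960). The zero estimator is admissible, being the only rule with zero risk at $\beta=0$. Its risk is unbounded, so it is not minimax. ∎

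## 7. Admissible Minimax Estimators for α and β.

The preceding results pass to the pair $(\alpha,\beta)$ by the reduction of Baranchik (1973).

**COROLLARY 7.1.** *Theorems 4.2 and 5.1, and the first assertion of Theorem 6.1, hold for the loss (2.1) when each $\hat\beta$ is paired with $\hat\alpha=\bar X^{(1)}-\hat\beta'\bar X^{(2)}$. For $p\ge3$ and $n\ge p+2$, no pair so obtained from (1.1) is both admissible and minimax.*

**PROOF.** If $\hat\beta$ is a function of $A$, independence of $A$ and $\bar X$ shows that the pair has risk $[1+(n+2)\mathcal R(\hat\beta)]/(n+1)$. This transfers all the risk comparisons. Under a flat prior for $\mu$, the posterior expectation of (2.1) given $\Sigma$ is

$$(\hat\alpha-\bar X^{(1)}+\hat\beta'\bar X^{(2)})^2/\sigma_{11.2}+[1+(n+2)L]/(n+1),$$

which transfers the Bayes property. ∎

An admissible minimax rule must therefore be sought outside (1.1). Let $\theta=(\alpha,\beta')'$ and $\eta=1/\sigma_{11.2}$. Let $\Gamma$ be the second moment matrix of $(1,X_i^{(2)\prime})'$, and put $\Theta=1+\eta\,\theta'\Gamma\theta$. Both losses have the form $\eta(\hat\theta-\theta)'W(\hat\theta-\theta)$. For (2.1), $W=\Gamma$ and we set $d=p+1$. For (2.2), $W=\operatorname{diag}(0,\Sigma_{22})\le\Gamma$ and we set $d=p$.

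Take the prior whose Lebesgue density in $(\theta,\eta,\mu^{(2)},\Sigma_{22})$ is

$$(7.1)\qquad \pi=\pi_0(\eta,\Gamma)\,\Theta^{-\gamma/2},\qquad \pi_0=\frac{\eta^{(p+1)/2}|\Gamma|^{1/2}}{(1+\eta)^2(\operatorname{tr}\Gamma)^{(p+1)^2}}.$$

Integrating first over $\theta$ shows that $\pi$ is proper if $\gamma>p+1$, and that

$$(7.2)\qquad \int\Theta^{-1}\pi<\infty\quad\text{if }\gamma>p-1.$$

**THEOREM 7.2.** *Let $p\ge2$ and $p-1<\gamma<2(d-2)$. There is an $n_0=n_0(p,\gamma)$ such that, for $n\ge n_0$, the generalized Bayes estimator $\hat\theta_\pi$ for (7.1) is minimax and is admissible among all estimators.*

*For $(\alpha,\beta)$ such a $\gamma$ exists for every $p\ge2$, and the prior can be taken proper if $p\ge4$. For $\beta$ alone such a $\gamma$ exists if $p\ge4$, and the prior can be taken proper if $p\ge6$.*

The upper bound on $\gamma$ is Stein's (1981) superharmonicity condition, applied to $\sqrt\pi$. The admissibility argument is Blyth's (1951) method as developed by Brown and Hwang (1982). We first bound the risk uniformly in the parameters. Write $m=n+1$, and let $\hat\theta_0$, $T$ and $\hat\sigma^2$ be the m.l.e.'s of $\theta$, $\Gamma$ and $\sigma_{11.2}$. Together they are sufficient.

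**LEMMA 7.3.** *Under the conditions of Theorem 7.2, as $n\to\infty$,*

$$m^2\,\Theta\,[\mathcal R(\hat\theta_\pi)-\mathcal R(\hat\theta_0)]\le-\gamma(2d-4-\gamma)+o(1)$$

*uniformly in $(\mu,\Sigma)$.*

**PROOF.** Let $T=ZZ'$ be the Cholesky factorization, and put

$$u=Z'\hat\theta_0/\hat\sigma,\quad \theta_*=Z'\theta/\hat\sigma,\quad \eta_*=\hat\sigma^2\eta,\quad \Gamma_*=Z^{-1}\Gamma Z'^{-1},\quad W_*=Z^{-1}WZ'^{-1}.$$

This standardizes the predictors by an affine map. Call their new population mean and covariance matrix $\mu_*$ and $\Sigma_*$.

For large $n$, the likelihood can be normalized to a Lebesgue probability density in $(\theta_*,\eta_*,\mu_*,\Sigma_*)$. Let $E^\circ$ denote the corresponding expectation. Under $E^\circ$,

$$m\eta_*\sim\chi^2_{k+3},\qquad \theta_*-u\mid\eta_*\sim N(0,I/(m\eta_*)),$$

and, independently of these,

$$m\Sigma_*^{-1}\sim W(I,k),\qquad \mu_*\mid\Sigma_*\sim N(0,\Sigma_*/m).$$

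Using operator norms, define

$$\Lambda=\max\{\eta_*,\ \eta_*^{-1},\ \|\Gamma_*\|,\ \|\Gamma_*^{-1}\|,\ 1+|\theta_*-u|\}.$$

The law of $\Lambda$ under $E^\circ$ is free of the data, and its sampling law is free of the parameters. Under both laws $\Lambda\to1$ in probability. Each fixed moment of $\Lambda$ is bounded for large $n$, because this is true of normalized chi-square variables, normalized Wishart matrices and their inverses. Hence every fixed moment of $\Lambda$ tends to 1. Below, $\kappa$ stands for any quantity bounded in norm by $b(\Lambda^b-1)$, where $b$ depends only on $p$ and $\gamma$. Its expectation under either law is uniformly $o(1)$.

Let $I_*$ be the projection on the last $d$ coordinates, and put $\pi_*=\pi_0(\eta,\Gamma)/\pi_0(\hat\sigma^{-2},T)$. Since $\Lambda^{-1}T\le\Gamma\le\Lambda T$, we have $\pi_*=1+\kappa$. Also $\eta_*=1+\kappa$ and $W_*=I_*+\kappa$.

Put $\ell=(1+|u|^2)^{1/2}$, $f_0(u)=\ell^{-\gamma}$ and $f(\theta_*)=f_0((\eta_*\Gamma_*)^{1/2}\theta_*)=\Theta^{-\gamma/2}$. Then

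$$(7.3)\qquad \Theta/\ell^2=1+\kappa,\qquad \nabla^jf(\theta_*)=\nabla^jf_0(u)+\kappa\,\ell^{-\gamma-j}\quad(j=0,1,2).$$

Indeed, as $(B,y)$ moves along the segment from $(I,u)$ to $((\eta_*\Gamma_*)^{1/2},\theta_*)$, the ratio $(1+|By|^2)/\ell^2$ stays between $\Lambda^{-4}$ and $\Lambda^4$. The mean value theorem and the bounds $\nabla^jf_0(u)=O(\ell^{-\gamma-j})$ then give (7.3).

Write $\hat\theta_\pi=\hat\theta_0+\delta$ and $G=mZ'\delta/\hat\sigma$. For the loss (2.2) the first coordinate of $G$ is irrelevant, and we set it to zero. After an integration by parts in $\theta_*$, the equation for the Bayes rule reads

$$E^\circ[\pi_*\eta_*W_*f]\;G=E^\circ[\pi_*W_*\nabla f].$$

For fixed $(T,\hat\sigma)$, the variable $u$ enters only through the argument $u+(\theta_*-u)$ of $f$. We may therefore differentiate this equation in $u$ and apply (7.3). With $G_0=-\gamma I_*u/\ell^2$, we obtain, uniformly in the data,

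$$G=G_0+o(1)\ell^{-1},\qquad \partial G/\partial u'=\partial G_0/\partial u'+o(1)\ell^{-2}.$$

Given $(T,\hat\sigma)$, the sampling law of $u$ is $N(\theta_*,I/(m\eta_*))$. Stein's identity gives

$$\begin{aligned}m^2[\mathcal R(\hat\theta_\pi)-\mathcal R(\hat\theta_0)]&=E[\eta_*G'W_*G+2\operatorname{tr}(W_*\,\partial G/\partial u')]\\&=E[\,|G_0|^2+2\operatorname{div}G_0+(o(1)+\kappa)\ell^{-2}].\end{aligned}$$

Finally,

$$|G_0|^2+2\operatorname{div}G_0=\gamma\ell^{-2}[(\gamma+4)|I_*u|^2\ell^{-2}-2d]\le-\gamma(2d-4-\gamma)\ell^{-2}.$$

Multiplying by $\Theta$ and using the first part of (7.3) proves the lemma. ∎

**PROOF OF THEOREM 7.2.** Minimaxity for large $n$ follows from Lemma 7.3.

For a vector function $f$ of the data and parameters, let $\|f\|^2=\int E[\eta f'Wf]\,\pi$. Put

$$\zeta=(m\eta T)^{-1}\nabla_\theta\log\pi=-\gamma\,T^{-1}\Gamma\theta/(m\Theta).$$

Then $\eta\zeta'W\zeta\le\gamma^2\Lambda^2/(m^2\Theta)$, so $\|\zeta\|<\infty$ for large $n$ by (7.2). Integration by parts in $\theta$ shows that $\eta W(\theta-\hat\theta_0)$ and $\eta W\zeta$ have the same posterior mean. Consequently $\eta W(\delta-\zeta)$ has posterior mean zero, and every statistic $f$ satisfies

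$$(7.4)\qquad \|f-\zeta\|^2=\|f-\delta\|^2+\|\delta-\zeta\|^2.$$

Taking $f=0$ shows that $\|\delta-\zeta\|<\infty$.

Let $h$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $h_j=h(\Theta/j)$ and $\zeta_j=2(m\eta T)^{-1}\nabla_\theta h_j$. Then

$$\eta\,\zeta_j'W\zeta_j\le\mathrm{const}\cdot\Lambda^2\,\Theta^{-1}1\{\Theta\ge j\},$$

so $\|\zeta_j\|\to0$ by (7.2). The measure $h_j^2\pi$ is finite. For any estimator $\hat\theta_0+f$ of bounded risk, integration by parts in $\theta$ gives

$$\int[\mathcal R(\hat\theta_0+f)-\mathcal R(\hat\theta_0)]\,h_j^2\pi=\|h_j(f-\zeta)-\zeta_j\|^2-\|h_j\zeta+\zeta_j\|^2.$$

By convexity of the loss, only nonrandomized competitors need be considered. If $\hat\theta_0+f$ is at least as good as $\hat\theta_\pi$, its risk is bounded, and the last identity yields

$$\|h_j(f-\zeta)-\zeta_j\|\le\|h_j(\delta-\zeta)-\zeta_j\|.$$

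Let $j\to\infty$. Monotone convergence gives $\|f-\zeta\|\le\|\delta-\zeta\|$, and (7.4) gives $\|f-\delta\|=0$. All the sampling distributions are mutually absolutely continuous, so the two rules have the same risk everywhere. Thus $\hat\theta_\pi$ is admissible. ∎

## 8. Concluding Remarks.

The generalized Bayes rules of Lin and Bodo have $0<\phi<1$. For $n\ge p+2$ they are therefore inadmissible by Theorem 6.1. Their proof of minimaxity sets $\Sigma_{22}=S$ inside an expectation conditional on $S$. Invariance does not permit this step, since the group moves both matrices, and nothing above relies on it.

The dominating rule in Theorem 6.1 uses only $A$. The theorem therefore also holds when $\mu$ is known and $n$ observations are taken. We have not estimated the size of the improvement.

Theorem 7.2 is less complete than the other results. The value of $n_0$ is not computed, and the estimation of $\beta$ alone with $p=3$ is not covered. Finding an explicit admissible minimax estimator for every $p\ge3$ and $n\ge p+2$ is left open. By Theorem 6.1, it cannot have the form (1.1).
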